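# On the admissibility of tests of uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize, at every fixed sample size, the tests of uniformity whose power cannot be improved simultaneously against all densities. Under a mild continuity condition, a nonrandomized test is admissible if and only if its acceptance region is a closed convex set of empirical measures. A second characterization shows that a test which tolerates ties is admissible in every neighbourhood of the null hypothesis essentially only when it is quadratic. The usual spacing tests based on entropy and extropy turn out to be admissible, while their varextropy and varentropy counterparts are not. A kernel varextropy test is dominated with a gain in power that tends to one. For large samples, the Kolmogorov–Smirnov and Greenwood tests are inadmissible against densities with any prescribed positive lower and upper bounds.

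## 1. Introduction

Let $X$ have density $f$ on $[0,1]$. Its entropy and its extropy [15] are
$$H(X)=E[-\log f(X)],\qquad J(X)=E\big[-\tfrac12 f(X)\big].$$
Both are largest for the uniform density. Their spacing estimators therefore give tests of uniformity; see Vasicek [25], Dudewicz and van der Meulen [10], van Es [24] and Qiu and Jia [18]. The corresponding variances
$$VE(X)=\operatorname{Var}[-\log f(X)],\qquad VJ(X)=\operatorname{Var}\big[-\tfrac12 f(X)\big]$$
are the varentropy and the varextropy. Alizadeh Noughabi and Shafaei Noughabi [1] built tests from the first, and Goodarzi and Zamini [12] from the second.

In the simulations of [12], the ranking of the tests changes with the alternative. This is to be expected, since every test favours a few directions (Janssen [14]). One can still ask which tests are *admissible*, meaning that no test of the same size is at least as powerful everywhere and more powerful somewhere. A finite power table cannot answer this question.

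For finite-dimensional exponential families, admissibility is tied to convexity of the acceptance region by Birnbaum [2], Stein [21], Matthes and Truax [16] and Eaton [11]. Cohen and Sackrowitz [6] treated goodness of fit for discrete families. Brown and Marden [3, 4] described complete classes and locally admissible tests in smooth parametric models. For nonparametric alternatives, Tyulyagin [23] studied asymptotic admissibility through the limiting Gaussian problem; see also [22, Theorem 30.4]. Spacing tests have mainly been compared by asymptotic efficiency [19, 17]. We know of no finite-sample characterization when the alternatives are all densities.

Theorem 2.3 gives one: a regular test is inadmissible exactly when a set of rejected samples of positive measure consists of averages of accepted bootstrap resamples. Theorem 2.6 treats alternatives close to the null hypothesis. The sufficiency proofs adapt Stein's exponential tilting and the second-order argument of Brown and Marden. The finite-dimensional proofs of necessity do not carry over, and Remark 2.5 shows that the convexity conclusion is false for general measurable tests.

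Section 2 contains the two characterizations. Section 3 applies them to spacing tests. Section 4 constructs tests that dominate the kernel varextropy, Kolmogorov–Smirnov and Greenwood tests. Examples are given in Section 5.

## 2. Characterizations of admissible tests

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f$ on $\mathcal X=[0,1]^d$, and consider $H_0:f\equiv1$. A test is a measurable function $\varphi:\mathcal X^n\to[0,1]$, with power
$$\beta_\varphi(f)=\int\varphi(x)\prod_{i=1}^n f(x_i)\,dx .$$
Symmetrization does not change the power, so all tests and statistics are taken to be symmetric.

A test $\varphi'$ *dominates* $\varphi$ on a class $\mathcal F$ if
$$\beta_{\varphi'}(1)\le\beta_\varphi(1),\qquad \beta_{\varphi'}(f)\ge\beta_\varphi(f)\quad\text{for all } f\in\mathcal F\setminus\{1\},\tag{1}$$
with at least one strict inequality. If there is no such test, $\varphi$ is *admissible* against $\mathcal F$. When no class is mentioned, $\mathcal F$ consists of all densities. Since power is continuous in $L^1$, using only smooth positive densities gives the same notion.

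Our improvements all have the following form. Take disjoint cubes $I_1,\dots,I_r\subset\mathcal X$ of equal volume and put $p_i=\int_{I_i}f$. For a vector $k$ of nonnegative integers with sum $n$, let $C_k$ be the set of samples with $k_i$ points in $I_i$ for every $i$. Its probability is $\binom nk p^k$, where $\binom nk$ is the multinomial coefficient and $p^k=\prod p_i^{k_i}$. Hence
$$\varphi'=\varphi+\tau\sum_k a_k\binom nk^{-1}1_{C_k}\quad\text{satisfies}\quad \beta_{\varphi'}(f)-\beta_\varphi(f)=\tau\sum_k a_kp^k .\tag{2}$$
This is a test for small $\tau>0$, provided $\varphi$ is bounded away from $1$ on $C_k$ when $a_k>0$, and away from $0$ when $a_k<0$.

### 2.1 The first characterization

Write $\xi_x=\sum_i\delta_{x_i}$. A sample $x$ is an *average* of samples $y^1,\dots,y^s$ if
$$\xi_x=\sum_j w_j\xi_{y^j},\qquad w_j>0,\quad \sum_j w_j=1 .$$
For $k\in\mathbb N_0^n$ with sum $n$, the *resample* $x^k$ contains $k_i$ copies of $x_i$. The vector $\mathbf 1=(1,\dots,1)$ gives $x$ itself.

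**Lemma 2.1.** *Let $x$ be an average of $y^1,\dots,y^s$, none of which is a permutation of $x$. If $\varphi$ is bounded away from $0$ near $x$ and away from $1$ near each $y^j$, then $\varphi$ is inadmissible.*

*Proof.* Take small cubes of equal volume containing the distinct points of $x$. Let $k^0,k^1,\dots,k^s$ be the count vectors of $x,y^1,\dots,y^s$. Then $k^0=\sum_j w_jk^j$, and (2) gives a test whose gain in power is
$$\tau\Big(\sum_j w_jp^{k^j}-\prod_j(p^{k^j})^{w_j}\Big).$$
This is nonnegative by the arithmetic–geometric mean inequality. It vanishes under $H_0$, where all $p_i$ are equal. It is positive whenever all $p_i>0$ and $p^{k^1}\ne p^{k^0}$. ∎

Nonnegative polynomials of this kind were studied by Reznick [20].

Let $U$ be uniform on $[-1,1]^{nd}$. For a sample $x$ of distinct interior points, define
$$A(x)=\{k\ne\mathbf 1:\ E\varphi(x^k+\varepsilon U)\text{ does not tend to }1\text{ as }\varepsilon\to0\}.$$

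**Lemma 2.2.** *If $\mathbf 1\notin\operatorname{conv}A(x)$ for almost every $x$ with $\varphi(x)>0$, then $\varphi$ is admissible.*

*Proof.* Suppose that $\varphi'$ satisfies (1), and put $\psi=\varphi'-\varphi$. Let $x$ be a Lebesgue point of $\psi$, with distinct interior coordinates, such that $\mathbf 1\notin\operatorname{conv}A(x)$.

Apply (1) to the density that spreads mass $p_i$ uniformly on $x_i+[-\varepsilon,\varepsilon]^d$ for each $i$. This gives
$$\sum_k\binom nk E\psi(x^k+\varepsilon U)\,p^k\ge0 .$$
By homogeneity this holds for all $p\in(0,\infty)^n$. Along a sequence $\varepsilon\to0$, the expectations converge to numbers $b_k\in[-1,1]$. We have $b_{\mathbf 1}=\psi(x)$. Since $\psi\le1-\varphi$, we also have $b_k\le0$ for $k\notin A(x)\cup\{\mathbf 1\}$. Therefore
$$n!\,\psi(x)+\sum_{k\in A(x)}\binom nk p^{k-\mathbf 1}\ge0 .$$

Choose $v\in\mathbb R^n$ with $v\cdot(k-\mathbf 1)<0$ for all $k\in A(x)$. Taking $p_i=e^{tv_i}$ and letting $t\to\infty$ gives $\psi(x)\ge0$.

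Thus $\psi\ge0$ almost everywhere on $\{\varphi>0\}$, and the same is obvious on $\{\varphi=0\}$. As $\int\psi\le0$, we get $\psi=0$ almost everywhere. ∎

Call $\varphi$ *regular* if, for every $k$ and almost every $x$, it is continuous at $x^k$. If $T$ is a continuous statistic, possibly infinite-valued, the test that rejects when $T>c$ is regular unless $c$ is an atom of one of the finitely many variables $T(X^k)$. This excludes at most countably many $c$.

**Theorem 2.3.** *For a regular test $\varphi$, the following are equivalent.*

*(i) $\varphi$ is admissible.*

*(ii) For almost every $x$ with $\varphi(x)>0$,*
$$\mathbf 1\notin\operatorname{conv}\{k\ne\mathbf 1:\varphi(x^k)<1\}.$$

*If $\varphi$ is nonrandomized, they are also equivalent to:*

*(iii) There is a countable family of continuous functions $g_j$ on $\mathcal X$ such that, up to a null set, the acceptance region is*
$$\Big\{x:\ \sum_{i=1}^n g_j(x_i)\le0\ \text{ for all }j\Big\}.$$

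Condition (iii) says that the test accepts exactly when the empirical measure belongs to a fixed weakly closed convex set.

*Proof.* For almost every $x$, the coordinates are distinct interior points and $\varphi$ is continuous at all resamples of $x$. We consider only such $x$. For them, $A(x)$ is the set appearing in (ii). Lemmas 2.1 and 2.2 now show that (i) and (ii) are equivalent.

Assume (ii), let $\varphi$ be nonrandomized, and let $x$ be a rejected sample satisfying the condition in (ii). All count vectors have the same sum, so we can choose $v\in\mathbb R^n$ with
$$v\cdot\mathbf 1>0,\qquad v\cdot k<0\quad(k\in A(x)).$$
By continuity there are disjoint neighbourhoods $V_i$ of $x_i$ such that $\varphi=1$ on every sample in $\bigcup V_i$ whose count vector is not in $A(x)$.

Fix $M>n\max|v_i|$. Choose a continuous $g$ with $g(x_i)=v_i$, with $g\le v_i$ on $V_i$, and with $g=-M$ outside $\bigcup V_i$. The open set $\{y:\sum g(y_i)>0\}$ contains $x$. Every sample in it lies in $\bigcup V_i$ and has a count vector with $v\cdot k>0$, so it is rejected. By Lindelöf's theorem, countably many of these open sets cover almost all of the rejection region. This proves (iii).

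Finally, assume (iii) and modify $\varphi$ on a null set so that it holds exactly. If $\sum_i g_j(x_i)>0$, then every $k\in A(x)$ satisfies $\sum_i k_ig_j(x_i)\le0$, by continuity of $g_j$. Lemma 2.2 gives (i). ∎

The next form has no exceptional critical values. "The test $T>c$" means the test that rejects on this event.

**Corollary 2.4.** *(a) Suppose that $T$ is lower semicontinuous and that $T(x)\le\max_jT(y^j)$ whenever $x$ is an average of the $y^j$. Then the test $T>c$ is admissible for every $c$.*

*(b) Suppose that $x$ is an average of the $y^j$, that $T$ is continuous at these samples, and that $\max_jT(y^j)<c<T(x)$. Then the test $T>c$ is inadmissible.*

*In particular, a continuous statistic gives admissible tests at all levels if and only if it satisfies the inequality in (a).*

*Proof.* In (a), lower semicontinuity gives $A(x)\subset\{k:T(x^k)\le c\}$, so Lemma 2.2 applies. Part (b) follows from Lemma 2.1. ∎

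**Remark 2.5.** Change an arbitrary test so that it rejects whenever two observations are within distance $\delta$. Then $A(x)$ is empty and the new test is admissible. Admissible tests are therefore dense in $L^1$ among all tests.

For a nonrandomized test of this kind, the rejection region away from ties can be any symmetric measurable set, whereas (iii) forces it to be open up to a null set. Thus regularity cannot be dropped from Theorem 2.3.

### 2.2 The second characterization

Lemma 2.2 uses highly concentrated alternatives. We now ask which tests remain admissible when only alternatives close to $H_0$ count. Put $\mathcal F_\varepsilon=\{f:\|f-1\|_\infty\le\varepsilon\}$. Call a test *locally admissible* if it is admissible against $\mathcal F_\varepsilon$ for every $\varepsilon>0$.

A *quadratic statistic* is a function
$$Q(x)=\sum_i g(x_i)+\sum_{i\ne j}K(x_i,x_j),\tag{3}$$
where $g\in L^1$ and $K\in L^2$ is a symmetric positive semidefinite kernel. We say that $Q$ *governs* $\varphi$ if, almost everywhere, $\varphi=1$ on $\{Q>0\}$ and $\varphi=0$ on $\{Q<0\}$. Part (b) below uses two assumptions.

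$(A_1)$ The test is nonrandomized and continuous almost everywhere.

$(A_2)$ For every $t\in\mathcal X$, there is a sample containing $t$ twice near which $\varphi=0$, and a sample containing $t$ near which $\varphi=1$.

Thus a single tie does not force rejection, and a single observation does not force acceptance.

**Theorem 2.6.** *(a) If $\varphi$ is governed by a quadratic statistic that is nonzero almost everywhere, then it is admissible against every class containing some $\mathcal F_\varepsilon$.*

*(b) If $\varphi$ is locally admissible and satisfies $(A_1)$ and $(A_2)$, then it is governed by a quadratic statistic, with $g$ and $K$ bounded, that is nonzero on a set of positive measure.*

*Proof.* (a) Let $\varphi'$ satisfy (1) on $\mathcal F_\varepsilon$ and put $\psi=\varphi'-\varphi$. Let $\psi_1$ and $\psi_2$ be obtained from $\psi$ by integrating out all but one and all but two variables.

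For bounded $u\neq0$ with $\int u=0$, expand the gain at $f=1+tu$ in powers of $t$. It is nonnegative for small $t\ne0$ and nonpositive at $t=0$. Hence
$$\int\psi=0,\qquad\int\psi_1u=0,\qquad\iint\psi_2(s,t)u(s)u(t)\,ds\,dt\ge0 .$$
So $\psi_1=0$. The kernel $\psi_2$ therefore has zero marginals and is positive semidefinite on all of $L^2$.

Two positive semidefinite Hilbert–Schmidt kernels have nonnegative inner product, so
$$\int\psi Q=n(n-1)\iint\psi_2K\ge0 .$$
But $\psi Q\le0$ almost everywhere because $Q$ governs $\varphi$. Hence $\psi=0$ almost everywhere.

(b) *Step 1: finite partitions.* Divide $\mathcal X$ into $N\ge2$ equal dyadic cubes. Call a count vector $k$ accepted if $\varphi=0$ throughout $C_k$, and rejected if $\varphi=1$ throughout $C_k$. Consider two convex sets of symmetric matrices.

- $\Gamma$ consists of the sums $\sum_k a_kkk^{\top}$, where $a_k\ge0$ for accepted $k$, $a_k\le0$ for rejected $k$, and $a_k=0$ otherwise.
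- $\Pi$ consists of the matrices $M$ that satisfy $M\mathbf 1=0$ and are positive definite on $\mathbf 1^\perp$.

Suppose that $M=\sum a_kkk^\top$ lies in both. Then $\sum a_kk=0$, and so $\sum a_k=0$. The function $G(\theta)=\sum a_ke^{\theta\cdot k}$ has value and gradient zero at the origin, and its Hessian there is $M$. Also $G(\theta+t\mathbf 1)=e^{nt}G(\theta)$. Thus $G\ge0$ near the origin, with strict inequality unless $\theta$ is constant. With $p_i=e^{\theta_i}/N$, formula (2) gives a test that dominates $\varphi$ on some $\mathcal F_\varepsilon$, a contradiction.

So $\Gamma$ and $\Pi$ are disjoint. Both are invariant under positive scaling. Hence there is a nonzero symmetric matrix $\Lambda$ with $\operatorname{tr}(\Lambda M)\le0$ on $\Gamma$ and $\operatorname{tr}(\Lambda M)\ge0$ on $\Pi$. It is positive semidefinite on $\mathbf 1^\perp$. Moreover, $k^\top\Lambda k$ is nonpositive for accepted $k$ and nonnegative for rejected $k$.

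View $\Lambda$ as a step function on $\mathcal X^2$ and write
$$\Lambda(s,t)=K_N(s,t)+u_N(s)+u_N(t),$$
where $K_N$ has zero marginals. Then $K_N$ is positive semidefinite. Put $g_N(t)=K_N(t,t)+2nu_N(t)$. The statistic $Q_N$ defined by (3) from $(g_N,K_N)$ equals $k^\top\Lambda k$ on $C_k$. Since $\Lambda\ne0$, we may normalize it so that
$$\max(\|g_N\|_\infty,\|K_N\|_\infty)=1.\tag{4}$$

*Step 2: the limit.* Along a subsequence, $(g_N,K_N)$ converges weak-* to a bounded pair $(g,K)$, and $Q_N$ converges weak-* to the corresponding $Q$. The kernel $K$ is positive semidefinite and has zero marginals.

By $(A_1)$, almost every sample lies in a product of dyadic cubes on which $\varphi$ is constant. On such a product, $Q_N$ has the required sign for all large $N$. Hence $Q$ governs $\varphi$.

*Step 3: the limit is nonzero.* Suppose that $Q=0$ almost everywhere. Integrating out variables gives $g=0$ and $K=0$. For each fixed cube $I$, the Cauchy–Schwarz inequality for the kernel $K_N$ and (4) give
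$$\sup_t\Big|\int_IK_N(t,s)\,ds\Big|^2\le\sup_tK_N(t,t)\iint_{I\times I}K_N\longrightarrow0.\tag{5}$$

By $(A_2)$ and compactness, $\mathcal X$ has a finite dyadic partition with the following property. For each of its cubes $V$ there are products of dyadic cubes $Y\subset\mathcal X^{n-2}$ and $Y'\subset\mathcal X^{n-1}$ such that $\varphi=0$ on $V\times V\times Y$ and $\varphi=1$ on $V\times Y'$. For large $N$ and every $t\in V$,
$$Q_N(t,t,y)\le0\quad(y\in Y),\qquad Q_N(t,y')\ge0\quad(y'\in Y').$$
Average these inequalities over $y$ and $y'$. The terms not involving $t$ tend to zero by weak-* convergence, and the mixed terms do so by (5). Thus, uniformly in $t\in\mathcal X$,
$$g_N(t)+K_N(t,t)\le o(1),\qquad g_N(t)\ge-o(1).$$
Since $K_N(t,t)\ge0$, both $g_N(t)$ and $K_N(t,t)$ tend uniformly to zero. Finally, $|K_N(s,t)|^2\le K_N(s,s)K_N(t,t)$. This contradicts (4). ∎

## 3. Some tests of uniformity

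In Sections 3 and 4 we take $d=1$.

### 3.1 Test statistics

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics. For a window size $m<n$, put $D_j=X_{(j+m)}-X_{(j)}$. For $m<n/2$, put
$$\Delta_i=X_{(\min(i+m,n))}-X_{(\max(i-m,1))},\qquad l_i=\min(i+m,n)-\max(i-m,1),\qquad W_i=\frac{l_i}{n\Delta_i}.$$
The entropy test [25, 10] rejects for large $-\sum\log\Delta_i$. The extropy test [18] rejects for large $\sum W_i$.

Write $\operatorname{var}$ for the mean squared deviation of a finite list from its mean. The two spacing varextropy statistics of [12] and a varentropy statistic of [1] are
$$GV_n=\frac14\operatorname{var}\Big(\frac{m}{(n+1)D_j}\Big)_{j\le n-m},\qquad GQ_n=\frac14\operatorname{var}(W_i)_{i\le n},\qquad TE_n=\operatorname{var}(\log W_i)_{i\le n}.$$
A level-$\alpha$ test rejects above the null $(1-\alpha)$-quantile of its statistic.

### 3.2 Entropy, extropy and other additive tests

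Let $\gamma:[0,\infty)\to(-\infty,\infty]$ be continuous, and finite on $(0,\infty)$.

**Theorem 3.1.** *(a) If $\gamma$ is convex and nonincreasing, each of*
$$\sum_{j=1}^{n-m}\gamma(D_j),\qquad\sum_{i=1}^n\gamma(\Delta_i),\qquad\sum_{i=1}^nl_i\gamma(\Delta_i)$$
*gives an admissible test for every critical value. In particular, the entropy and extropy tests are admissible.*

*(b) Put $X_{(j+n)}=X_{(j)}+1$ and $S_n=\sum_{j=1}^n\gamma(nD_j)$. If $\gamma$ is convex, all tests $S_n>c$ are admissible. Conversely, if for a fixed $m\ge2$ they are admissible for all $c$ and infinitely many $n$, then $\gamma$ is convex.*

*(c) Let $n+1=qm$ with $m\ge2$ and $q\ge3$, and put instead $X_{(0)}=0$, $X_{(n+1)}=1$. If $\gamma$ is strictly convex and differentiable on $(0,\infty)$, the disjoint-spacing test [9] based on*
$$\sum_{j=1}^q\gamma\big(X_{(jm)}-X_{((j-1)m)}\big)$$
*is inadmissible at every size in $(0,1)$.*

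*Proof.* For (a) and the first part of (b), we show that $T(x)\le\sum w_jT(y^j)$ for every average. Corollary 2.4(a) then applies.

The function $\gamma$ is an increasing limit of piecewise linear convex functions, which can be taken nonincreasing in (a). On a bounded interval, each of these is an affine function plus a nonnegative combination of functions $(r-t)_+$. In (a) the affine part can be taken constant. In (b) it contributes a constant, because $\sum_{j=1}^nD_j=m$. So it suffices to treat $\gamma(t)=(r-t)_+$.

We use the classical relation between spacings and counts in a moving window (see [8]). Let $N(t)=\#\{i:x_i\le t\}$, which is linear in $\xi_x$. For $a\le b$,
$$(r-x_{(b)}+x_{(a)})_+=\int_{\mathbb R}1\{N(t)<a,\ b\le N(t+r)\}\,dt.\tag{6}$$
Summing gives
$$\sum_{j=1}^{n-m}(r-D_j)_+=\int_{\mathbb R}\big(N(t+r)-N(t)-m\big)_+dt,$$
which is convex in $\xi_x$. The circular sum in (b) satisfies the same identity, with counts taken in the periodic extension of the sample and the integral taken over $[0,1]$.

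For $0\le j\le m$, put $L_j(0)=j$ and $L_j(u)=u+m$ for $u\ge1$, and interpolate linearly. This function is concave. By (6),
$$\sum_{j<i\le n-j}(r-\Delta_i)_+=\int_{\mathbb R}\Big(n-L_j(N(t))-L_j\big(n-N(t+r)\big)\Big)_+dt,$$
which is again convex in $\xi_x$. The case $j=0$ gives the second statistic in (a). The identity $l_i=m+\sum_{j=1}^m1\{j<i\le n-j\}$ gives the third.

For the converse in (b), fix $t>\delta>0$ and take $n$ large. Measure positions from $1/2$ in units of $1/n$. Place one point at each of $\pm\delta/2$, then $m-1$ points at each of $\pm(t-\delta/2)$, and one point at each of $\pm(t+\delta/2)$. Put the remaining points at distinct interior positions farther out.

This sample is the average of the two samples obtained by moving one central point onto the other. All spacings involved are positive, and either move changes $S_n$ by
$$\gamma(t+\delta)+\gamma(t-\delta)-2\gamma(t).$$
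By Corollary 2.4(b), this quantity is nonnegative. Since $\gamma$ is continuous, it is convex.

For (c), write the statistic as $T(z)$, where $z_j=x_{(jm)}$. It is a symmetric function of the $q$ gaps. The strictly increasing positive gap vectors form a connected set, and the size lies in $(0,1)$. So some such vector has $T(z)=c$.

At this point $\partial T/\partial z_1<0$ and $\partial T/\partial z_2<0$. Choose $z_1'$ and $z_2'$ slightly to the right of $z_1$ and $z_2$, and then move $z_1$ to the left by a much smaller amount. We obtain
$$T(z_1',z_2,\dots)<c,\qquad T(z_1,z_2',\dots)<c,\qquad T(z_1,z_2,\dots)>c .$$
Take a sample $x$ with these values $z_j$ and with $x_{(m+1)}=z_1'$, $x_{(2m+1)}=z_2'$. Replace its four points $z_1,z_1',z_2,z_2'$ either by $z_1',z_1',z_2,z_2$ or by $z_1,z_1,z_2',z_2'$. Both new samples have $T<c$, and their average is $x$. Apply Corollary 2.4(b). ∎

### 3.3 Varextropy and varentropy tests

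The statistic $GV_n$ is assembled from $\sum D_j^{-1}$ and $\sum D_j^{-2}$. By Theorem 3.1, each of these gives an admissible test. Their combination into a variance does so only for the smallest window.

**Theorem 3.2.** *Let $n\ge m+2$ and $c>0$. The test $GV_n>c$ is admissible if and only if $m=1$.*

*Proof.* Let $m=1$, let $x$ have distinct interior coordinates, and let $k\ne\mathbf 1$. In the sample $x^k+\varepsilon U$, the ratio $\varepsilon/D_j$ tends to zero for a gap between clusters. For a gap within a cluster, it tends to the reciprocal of a gap between coordinates of $U$. There is at least one gap of the second kind, and there are at least two gaps in all. So the limiting list is almost surely nonconstant, and $GV_n\to\infty$. Hence $A(x)$ is empty, and Lemma 2.2 applies.

Now let $m\ge2$, and write $n=qm+r$ with $1\le r\le m$. For small $a>0$, put $b=2qa$. Let $y^+$ and $y^-$ each have $r$ points at $1/2$. For $j=1,\dots,q$, give $y^+$ a further $m$ points at $1/2+ja$, and give $y^-$ a further $m$ points at $1/2-jb$. In each sample all $D_j$ are equal, so $GV_n(y^\pm)=0$.

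The measure
$$\xi_x=\frac{m-1}{m}\,\xi_{y^+}+\frac1m\,\xi_{y^-}$$
has integer multiplicities, so it defines a sample $x$. In all three samples the multiplicities are at most $m$, so $GV_n$ is continuous at them.

In $x$ we have $D_1\ge b$. The number of points of $x$ in $[1/2,1/2+qa]$ is $r+q(m-1)\ge m+1$, so $D_{n-m}\le qa<b$. Thus $GV_n(x)$ is a positive constant times $a^{-2}$, which exceeds $c$ for small $a$. Apply Corollary 2.4(b). ∎

**Theorem 3.3.** *For every $\alpha\in(0,1)$ there is $n_0$ such that the level-$\alpha$ tests based on $GQ_n$ and $TE_n$ are inadmissible whenever $n\ge n_0$ and $2\le m\le n/8$.*

*Proof.* Write the statistic as $T=\operatorname{var}(\chi(W_i))$, where $\chi(w)=w/2$ or $\chi(w)=\log w$.

We first bound the critical value $c$ from below. There are at least $n/2$ indices with $m<i\le n-3m$. For each of them, under $H_0$, the ratio $W_i/W_{i+2m}$ is distributed as a ratio of independent Gamma$(2m)$ variables. Its logarithm, multiplied by $\sqrt m$, has a continuous law for every $m$ and a nondegenerate normal limit. Also $E(1/W_i)\le1$. Consequently the event
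$$|\log(W_i/W_{i+2m})|\ge\eta/\sqrt m,\qquad \min(W_i,W_{i+2m})\ge\eta$$
has probability at least $1-\rho(\eta)$, where $\rho(\eta)\to0$ as $\eta\to0$, uniformly in $i$, $m$ and $n$. For $\eta<1$ it implies
$$|\chi(W_i)-\chi(W_{i+2m})|\ge\eta^2/(2\sqrt m).$$

By Markov's inequality, with probability at least $1-2\rho(\eta)$ this holds for at least $n/4$ indices. The sum of the squared differences is at most $4nT$, so then $T\ge\eta^4/(64m)$. Fixing $\eta$ with $1-2\rho(\eta)>\alpha$ gives
$$c\ge\eta^4/(64m).\tag{7}$$

Write $n=2q+r$ with $r\in\{1,2\}$, and take $0<b<a\le1/n$. Let $y^\pm$ each have $r$ points at $1/2$. For $j=1,\dots,q$, give $y^+$ two points at $1/2+ja$, and give $y^-$ two points at $1/2-jb$. Let $x$ be their average with equal weights. All $\Delta_i$ are positive in the three samples.

For $y^+$ we have $W_i=2\omega_i/(na)$. Here $\omega_i=l_i/(l_i+\epsilon_i)$ with $|\epsilon_i|\le1$, and $\epsilon_i=0$ for $m<i\le n-m$. For the remaining $2m$ indices, both $|\omega_i-1|$ and $|\log\omega_i|$ are at most $2/m$. The sample $y^-$ is treated in the same way. Thus
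$$TE_n(y^\pm)\le\frac8{nm},\qquad GQ_n(y^\pm)\le\frac8{nm\,(nb)^2}.$$

In $x$, each of the values $1/(na)$ and $1/(nb)$ is taken by at least $n/4$ of the $W_i$. Hence
$$TE_n(x)\ge\frac1{16}\log^2(a/b),\qquad GQ_n(x)\ge\frac1{256\,(nb)^2}\quad\text{if }a=2b .$$
For $TE_n$, take $a/b$ large. For $GQ_n$, take $a=2b$ and $(nb)^{-2}=\max(4,512c)$. By (7), in both cases $T(y^\pm)<c<T(x)$ for large $n$. Apply Corollary 2.4(b). ∎

## 4. Power comparisons

### 4.1 The kernel varextropy test

The gain supplied by Lemma 2.1 may be small. For the kernel test of [12], which does well in the simulations there, it can be as large as possible.

Let $\hat f$ be the Gaussian kernel estimator with bandwidth $h=1.06\,s\,n^{-1/5}$, where $s$ is the sample standard deviation. The statistic is
$$GD_n=\frac14\Big[\int_R\hat f^{\,3}-\Big(\int_R\hat f^{\,2}\Big)^2\Big].$$
We allow either $R=[0,\infty)$, the range used in the consistency proof of [12], or the sample space $R=[0,1]$.

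**Theorem 4.1.** *Fix $\alpha\in(0,1)$. Let $\varphi_n$ be the level-$\alpha$ test based on $GD_n$, and let $f_*$ be the uniform density on $[0.05,0.95]$. For all large $n$ there is a test $\varphi_n'$ with exactly the same size such that*
$$\beta_{\varphi_n'}(f)\ge\beta_{\varphi_n}(f)\ \text{ for every density }f,\qquad \beta_{\varphi_n}(f_*)\to0,\qquad\beta_{\varphi_n'}(f_*)\to1 .$$

*Proof. Step 1: the statistic near a uniform law.* Fix an interval $I\subset[0,1]$ of length $\ell$, with uniform density $f_I$ and distribution function $F_I$. Consider samples whose empirical distribution function $F_n$ satisfies
$$\|F_n-F_I\|_\infty\le n^{-9/20}.\tag{8}$$
The following estimates are uniform over these samples.

With $h_0=1.06\,n^{-1/5}/\sqrt{12}$, we have $h=\ell h_0(1+o(1))$. Let $f_{I,h}$ be $f_I$ convolved with the $N(0,h^2)$ density. Integration by parts gives
$$\|\hat f-f_{I,h}\|_\infty=O(n^{-9/20}/h)=o(h_0).$$
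Both functions are bounded densities. So replacing $\hat f$ by $f_{I,h}$ changes $GD_n$ by $o(h_0)$.

Let $\Phi$ be the standard normal distribution function. Rescaling at the two endpoints of $I$ gives, for $j=2,3$,
$$\int_Rf_{I,h}^{\,j}=\ell^{1-j}\big(1-h_0(e_j+e_j')\big)+o(h_0),$$
where $e_j$ and $e_j'$ are the contributions of the endpoints. An endpoint in the interior of $R$ contributes $\int_{\mathbb R}(1_{u>0}-\Phi^j)\,du$. This is the expected maximum of $j$ standard normal variables, namely $1/\sqrt\pi$ for $j=2$ and $3/(2\sqrt\pi)$ for $j=3$. An endpoint shared with $R$ contributes an additional $\int_{-\infty}^0\Phi^j$.

Put $\kappa=1/(2\sqrt\pi)$, and let $\nu$ be the number of endpoints that $I$ shares with $R$. Then
$$\frac{4GD_n}{h_0}\longrightarrow\frac{2\kappa+\nu\kappa'}{\ell^2},\qquad\kappa'=\int_{-\infty}^0(2\Phi^2-\Phi^3).\tag{9}$$
We have $\int_{-\infty}^0\Phi=\sqrt2\,\kappa$ and $\int_{-\infty}^0\Phi(1-\Phi)=\kappa$. Therefore
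$$\kappa'\ge\tfrac32\int_{-\infty}^0\Phi^2=\tfrac32(\sqrt2-1)\kappa>0.6\,\kappa .$$

Under $f_I$, the event (8) has probability tending to one. Taking $I=[0,1]$ shows that the critical value $c_n$ tends to zero and that $\lim4c_n/h_0>2.6\,\kappa$. For an interior interval with $\ell\ge0.9$, the limit in (9) is at most $2\kappa/0.81<2.5\,\kappa$. For such an interval and large $n$, every sample satisfying (8) is accepted. In particular, $\beta_{\varphi_n}(f_*)\to0$.

*Step 2: accepted pairs with a rejected midpoint.* Now let $I=[0.05,0.95]$ and $I'=[0.01,0.99]$. Divide $[0,1]$ into $N=100\lceil\sqrt n\rceil$ equal cells. Let $\mathcal A$ be the set of count vectors $k$ supported in $I$ such that
$$\max_jk_j\le\frac n{0.89N},\qquad\max_j\Big|\frac{k_1+\dots+k_j}{n}-F_I(j/N)\Big|\le\frac12n^{-9/20}.$$
By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, $\mathcal A$ has probability tending to one under $f_*$. For large $n$, all samples in $C_k$ with $k\in\mathcal A$ satisfy (8), so they are accepted.

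For $k\in\mathcal A$, define $k'$ through its partial sums. Its $j$th partial sum is an integer nearest to $nF_{I'}(j/N)$ among those with the parity of $k_1+\dots+k_j$. For large $n$, this is a count vector with sum $n$, supported in $I'$, whose entries there are within $2$ of $n/(0.98N)$. It does not belong to $\mathcal A$. All samples in $C_{k'}$ satisfy (8) for $I'$, so they too are accepted.

The vector $k''=(k+k')/2$ has integer entries. Samples in $C_{k''}$ have $F_n$ within $n^{-9/20}$ of $(F_I+F_{I'})/2$. By the same integration by parts, $GD_n$ converges uniformly on these samples to the varextropy of $(f_I+f_{I'})/2$. That density takes two different positive values, so its varextropy is positive. Since $c_n\to0$, all samples in $C_{k''}$ are rejected for large $n$.

*Step 3: the improved test.* Define
$$\varphi_n'=\varphi_n+\sum_{k\in\mathcal A}\binom nk\left[\frac{1_{C_k}}{\binom nk}+\frac{1_{C_{k'}}}{\binom n{k'}}-\frac{2\cdot1_{C_{k''}}}{\binom n{k''}}\right].$$

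We check that this takes values in $[0,1]$. The multinomial theorem gives $\sum_{k\in\mathcal A}\binom nk\le(0.9N)^n$. For large $n$, all entries of $k'$ and $k''$ are at most $n/(0.92N)$. The standard bound [7, Theorem 11.1.3]
$$\binom nv\ge(n+1)^{-N}\prod_j(n/v_j)^{v_j}$$
therefore gives, for large $n$,
$$\binom n{k'},\ \binom n{k''}\ \ge\ (n+1)^{-N}(0.92N)^n\ \ge\ 2(0.9N)^n .$$
So the total change is $1$ on each $C_k$, lies in $[0,1/2]$ on each $C_{k'}$, and lies in $[-1,0]$ on each $C_{k''}$. By Step 2, $\varphi_n'$ is a test.

By (2),
$$\beta_{\varphi_n'}(f)-\beta_{\varphi_n}(f)=\sum_{k\in\mathcal A}\binom nk\big(p^{k/2}-p^{k'/2}\big)^2 .$$
This is nonnegative for every $f$ and is zero under $H_0$. Finally, $\varphi_n'=1$ on $C_k$ for every $k\in\mathcal A$, so $\beta_{\varphi_n'}(f_*)\to1$. ∎

### 4.2 The Kolmogorov–Smirnov and Greenwood tests

The Kolmogorov–Smirnov statistic and Greenwood's statistic [13] are
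$$KS=\sup_{0\le t\le1}|F_n(t)-t|,\qquad G=\sum_{i=0}^n(X_{(i+1)}-X_{(i)})^2,$$
where $X_{(0)}=0$ and $X_{(n+1)}=1$. Both are continuous and convex in $\xi_x$. For $G$, this follows from the proof of Theorem 3.1(b) after adding a fixed point at $0$. Both tests are therefore admissible against all densities. However, this depends on extreme alternatives.

**Theorem 4.2.** *Let $0<a<1<b<\infty$ and $\alpha\in(0,1)$. For all large $n$, the level-$\alpha$ Kolmogorov–Smirnov and Greenwood tests are inadmissible against $\{f:a\le f\le b\}$.*

*Proof.* Fix an integer
$$B>\sup_{0<\theta\le\log(b/a)}\frac{\cosh4\theta-1}{\cosh\theta-1}.$$
Take distinct sites $s_1,t_1,\dots,s_B,t_B$. For $v\in\{-2,\dots,2\}^B$, let the sample $x(v)$ have $2+v_j$ points at $s_j$ and $2-v_j$ points at $t_j$, together with $n-4B$ further fixed points. Let $u_j$ be the unit vectors of $\mathbb R^B$, with indices taken modulo $B$.

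We will choose the sites and fixed points so that the statistic $T$ and its critical value $c$ satisfy
$$T(x(v))<c\quad\text{for } v\in\{-1,1\}^B,\qquad T(x(2u_j-2u_{j+1}))>c\quad\text{for every } j.\tag{10}$$

Assume (10), and apply (2) with small intervals around all the sites and fixed points. Give weight $2^{-B}$ to each accepted sample in (10) and weight $-1/B$ to each rejected one. Let $\theta_j$ be the logarithm of the ratio of the probabilities of the intervals at $s_j$ and $t_j$. Then $|\theta_j|\le\log(b/a)$, and the gain in power is a positive multiple of
$$\prod_j\cosh\theta_j-\frac1B\sum_je^{2\theta_j-2\theta_{j+1}}\ \ge\ \sum_j\Big[(\cosh\theta_j-1)-\frac1B(\cosh4\theta_j-1)\Big].$$
Here we used $2e^{2\theta-2\theta'}\le e^{4\theta}+e^{-4\theta'}$. By the choice of $B$, the gain is positive unless all $\theta_j$ vanish, in which case it is zero. It remains to arrange (10).

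For $KS$, the quantity $\sqrt n\,c$ has a positive finite limit, so $3<nc<n-4B$ for large $n$. The inequality $KS<c$ means
$$\frac in-c<x_{(i)}<\frac{i-1}n+c\quad\text{for all }i.$$
Put $i_j=n-4(B-j)$ and
$$s_j=\frac{i_j-1/2}{n}-c,\qquad t_j=\frac{i_j+1/2}{n}-c .$$
Take the fixed points to be $(i/n-c)_++1/(4n)$ for $i\le n-4B$. When all $v_j=\pm1$, all the inequalities hold. When $v_j=2$, we have $x_{(i_j)}=s_j<i_j/n-c$, so $KS>c$.

For $G$, the representation of uniform spacings by exponential variables gives $nG\to2$ in probability. So $1/(n-2B+1)<c<1$ for large $n$. The statistic depends only on the set of occupied sites, and it increases strictly when an interior site is emptied.

Choose $n-2B$ distinct interior sites with $G=c$, and move them slightly towards equal spacing. Then $G<c$ when all sites are occupied, and $G>c$ when any site is empty. Use $2B$ of them as the sites $s_j,t_j$ and the others as the fixed points. This gives (10). ∎

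## 5. Examples

**Example 5.1.** For $n=10$ and $m=3$, the 5% critical value of $GV_n$ tabulated in [12] is $0.9102$. Consider
$$\begin{aligned}x&=(.2,\,.4,\,.6,\,.8,\,.82,\,.82,\,.84,\,.84,\,.86,\,.86),\\ y^+&=(.8,\,.82,\,.82,\,.82,\,.84,\,.84,\,.84,\,.86,\,.86,\,.86),\\ y^-&=(.2,\,.2,\,.2,\,.4,\,.4,\,.4,\,.6,\,.6,\,.6,\,.8).\end{aligned}$$
Then $GV_n(x)\approx7.1$, $GV_n(y^\pm)=0$ and $\xi_x=\frac23\xi_{y^+}+\frac13\xi_{y^-}$.

Let $p_0$ be the probability of the small interval at $.8$. Let $u$ and $v$ be the products of the three interval probabilities to its right and to its left. The gain in Lemma 2.1 is proportional to
$$p_0(2u^3+v^3-3u^2v)=p_0(u-v)^2(2u+v).$$

**Example 5.2.** The Cramér–von Mises and Anderson–Darling statistics equal $n^{-1}\sum_{i,j}K(X_i,X_j)$, where
$$K(s,t)=\int_0^1(1_{s\le u}-u)(1_{t\le u}-u)\,w(u)\,du$$
and $w(u)=1$ or $w(u)=1/(u(1-u))$. Each kernel is positive semidefinite and square integrable, with an integrable diagonal. Each statistic is nonconstant and analytic on $\{0<x_1<\dots<x_n<1\}$, so its level sets are null.

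By Theorem 2.6(a), both tests are admissible against $\{f:a\le f\le b\}$ for all $a<1<b$, at every level and for every $n\ge2$. This separates them from the two tests in Theorem 4.2.

**Example 5.3.** On the unit square, the Clark–Evans test [5] for clustering rejects when
$$R_n=\frac2{\sqrt n}\sum_i\min_{j\ne i}|X_i-X_j|<c,\qquad 0<c\le1 .$$
It is inadmissible for every $n\ge8$.

To see this, place a sample $x$ on a grid of mesh $1/\lfloor\sqrt n\rfloor$, with two double points and $n-4$ single points. Then $R_n(x)\ge2(n-4)/n\ge c$. Changing the two multiplicities from $(2,2)$ to $(1,3)$ or $(3,1)$ strictly increases $R_n$, and the average of the two new samples is $x$. Contract all three samples by a common factor so that $R_n(x)$ falls just below $c$. Corollary 2.4(b) applies to $-R_n$.

## 6. Conclusion

For regular tests of a simple continuous hypothesis, admissibility is decided by a finite convexity condition on the resamples of each sample. For tests that tolerate ties, admissibility near the null hypothesis forces a quadratic form, although Theorem 2.6 leaves the test undetermined where that form vanishes.

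The entropy and extropy spacing tests satisfy the convexity condition. Varextropy and varentropy vanish at every density that is uniform on a subset of $[0,1]$, and mixtures of such densities need not be uniform. This is the source of the improvements in Theorems 3.2, 3.3 and 4.1.

We have shown the gain to be large only for the kernel test $GD_n$. The other two kernel tests of [12], and tests with estimated parameters, are not treated here.

## References

1. Alizadeh Noughabi, H. and Shafaei Noughabi, M. (2023). Varentropy estimators with applications in testing uniformity. *J. Stat. Comput. Simul.* 93, 2582–2599.
2. Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.* 26, 21–36.
3. Brown, L. D. and Marden, J. I. (1989). Complete class results for hypothesis testing problems with simple null hypotheses. *Ann. Statist.* 17, 209–235.
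4. Brown, L. D. and Marden, J. I. (1992). Local admissibility and local unbiasedness in hypothesis testing problems. *Ann. Statist.* 20, 832–852.
5. Clark, P. J. and Evans, F. C. (1954). Distance to nearest neighbor as a measure of spatial relationships in populations. *Ecology* 35, 445–453.
6. Cohen, A. and Sackrowitz, H. B. (1987). Admissibility of goodness of fit tests for discrete exponential families. *Statist. Probab. Lett.* 5, 1–3.
7. Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
8. Cressie, N. (1977). On some properties of the scan statistic on the circle and the line. *J. Appl. Probab.* 14, 272–283.
9. Del Pino, G. E. (1979). On the asymptotic distribution of k-spacings with applications to goodness-of-fit tests. *Ann. Statist.* 7, 1058–1065.
10. Dudewicz, E. J. and van der Meulen, E. C. (1981). Entropy-based tests of uniformity. *J. Amer. Statist. Assoc.* 76, 967–974.
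11. Eaton, M. L. (1970). A complete class theorem for multidimensional one-sided alternatives. *Ann. Math. Statist.* 41, 1884–1888.
12. Goodarzi, F. and Zamini, R. (2024). On the estimation of varextropy under complete data. arXiv preprint.
13. Greenwood, M. (1946). The statistical study of infectious diseases. *J. Roy. Statist. Soc.* 109, 85–110.
14. Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* 28, 239–253.
15. Lad, F., Sanfilippo, G. and Agrò, G. (2015). Extropy: complementary dual of entropy. *Statist. Sci.* 30, 40–58.
16. Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. *Ann. Math. Statist.* 38, 681–697.
17. Mirakhmedov, S. M. (2025). Asymptotic properties of goodness of fit tests based on higher order overlapping spacings. arXiv:2508.18965.
18. Qiu, G. and Jia, K. (2018). Extropy estimators with applications in testing uniformity. *J. Nonparametr. Stat.* 30, 182–196.
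19. Rao, J. S. and Kuo, M. (1984). Asymptotic results on the Greenwood statistic and some of its generalizations. *J. Roy. Statist. Soc. B* 46, 228–237.
20. Reznick, B. (1989). Forms derived from the arithmetic-geometric inequality. *Math. Ann.* 283, 431–464.
21. Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. *Ann. Math. Statist.* 27, 616–623.
22. Strasser, H. (1985). *Mathematical Theory of Statistics*. De Gruyter.
23. Tyulyagin, A. N. (1983). On asymptotic admissibility of goodness-of-fit tests. *Math. USSR-Izv.* 20, 535–576.
24. van Es, B. (1992). Estimating functionals related to a density by a class of statistics based on spacings. *Scand. J. Statist.* 19, 61–72.
25. Vasicek, O. (1976). A test for normality based on sample entropy. *J. Roy. Statist. Soc. B* 38, 54–59.
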